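\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sums}{\sideset{}{^*}\sum}

\title{Mean-field critical exponents on the Nishimori line\\ for a multi-scale Kac spin glass on $\Z^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the critical behaviour on the Nishimori line of a family of Gaussian Ising spin glasses on $\Z^d$, $d\ge1$. The variance profile is fixed, summable and translation invariant. It is a sum of Kac potentials whose ranges are large and widely separated, and whose weights decay no faster than a small power of the range. For inverse temperatures in a fixed interval around the transition, the magnetization solves exactly the replica symmetric consistency equation, with a $C^3$-small correction to the one-body function. This holds up to and through the critical point, and no mean-field limit is taken. The transition is therefore sharp and continuous, with exponents $\beta=1$, $\gamma=\gamma'=1$ and $\delta=2$. The critical points of nearest-neighbour and pure power-law models are not covered.
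\end{abstract}

\textbf{keywords}: spin glass, Nishimori line, critical exponents, Kac potentials, renormalization

\section{Introduction}
This paper concerns the critical point of a finite-dimensional spin glass on the Nishimori line \cite{Nishimori}, where every Gaussian coupling has mean equal to its variance. Alberici, Camilli, Contucci and Mingione \cite{ACCM} solved the mean-field model on this line for finitely many species and a positive semi-definite, or elliptic, interaction. For one species the magnetization solves
\begin{equation}\label{eq:T}
M=T(h+\mu M),\qquad T(s):=\E\tanh(s+\sqrt s\,z),\quad z\sim\mathcal N(0,1),
\end{equation}
and from this equation they obtained the exponents $\beta=1$ and $\delta=2$. Field theory predicts the same exponents for lattice models above six dimensions \cite{LH}. By the same power counting they should hold in every dimension if the interaction decays slowly enough. We prove this for one family of interactions.

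The mean-field formula is now known for non-elliptic and general variance profiles \cite{DBM,BR,CMX,GKKZ,CCM}. It also describes lattice models in the limit of infinite range \cite{GT,FT,OO}. On $\Z^d$ itself, order at low temperature is known \cite{AMMSS,GS}, and El Alaoui \cite{ElAlaoui} has used a weak Kac interaction to renormalize the ordered phase. Recent papers prove reentrance on a decorated lattice \cite{Pei} and low-temperature replica symmetry breaking in long-range chains \cite{FPR}. The multicritical point has been analysed on the Bethe lattice \cite{CCCST}. We know of no earlier work that determines the exponents $\beta$, $\gamma$ and $\delta$ on the Nishimori line for a summable interaction on $\Z^d$.

The Kac limit cannot settle the question. It gives the pressure up to a small error, and the critical behaviour lies inside that error. For ferromagnets one goes further with the GHS and Lebowitz inequalities and reflection positivity, none of which is known here.

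Our main results are Theorems \ref{thm:eos} and \ref{thm:crit} in Section \ref{sec:solution}. The coupling between $x$ and $y$ has variance $\mu J(x-y)$, with $\mu\in[\frac12,2]$ and
\[
J=\sum_{n\ge1}t_nK_{\ell_n},\qquad \ell_{n+1}=\ell_n^{P},\qquad \sum_nt_n=1,\qquad t_n\ge \ell_n^{-1/(2P^2)} .
\]
Here $K_\ell$ is an explicit elliptic Kac kernel of range $\ell$, and $P=P(d)$ and $\ell_0$ are large but fixed. We construct a function $\mathcal T(\mu,s)$, close to $T(s)$ in $C^3$, such that the infinite-volume magnetization satisfies $M=\mathcal T(\mu,h+\mu M)$ for every $h>0$. It follows that there is a single critical point $\mu_c$, that the susceptibility is finite for $\mu\neq\mu_c$, and that near $(\mu_c,0)$
\[
h=M\big[A_1(\mu_c-\mu)+A_2M+O\big((\mu-\mu_c)^2+M^2\big)\big],\qquad A_1,A_2>0 .
\]

The proof adds one scale at a time. Arranging mean-field interactions on successive scales goes back to Dyson \cite{Dyson}; see \cite{BS} for the critical ferromagnet and \cite{DG} for widely separated levels. Each of our steps is a Lebowitz--Penrose theorem \cite{LP} with two additions. It holds in $C^3$, so that it preserves the shape of the equation of state. It also shows that the new model mixes well enough to serve as the reference system for the next scale. We get the first property by solving the cavity equations to high order. The second comes from a finite-size criterion that involves only boundary conditions typical for the planted model.

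Section \ref{sec:def} defines the model and collects its basic properties. Section \ref{sec:step} treats a single scale. Section \ref{sec:solution} iterates over the scales and derives the critical behaviour, and Section \ref{sec:concl} discusses what remains open. The appendices prove the concentration and decoupling lemmas.

\section{Definitions and basic properties}\label{sec:def}
Write $|x|$ for the sup norm and $\Lambda_r=\{x\in\Z^d:|x|\le r\}$. For odd $\ell$ let $\omega_\ell$ be the uniform probability on $\Lambda_{(\ell-1)/2}$, and put
\[
K_\ell(x):=(\omega_\ell*\omega_\ell)(x)=\ell^{-d}\prod_{i=1}^d(1-|x_i|/\ell)_+ .
\]
The Fourier transform of $K_\ell$ takes values in $[0,1]$. Given an integer $P$, an odd integer $\ell_0$ and weights $t_n\ge0$ with $\sum_{n\ge1}t_n=1$, set $\ell_n=\ell_0^{P^n}$ and $J=\sum_{n\ge1}t_nK_{\ell_n}$. The Hamiltonian in a finite set $V$ is
\begin{equation}\label{eq:H}
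H(\sigma)=-\sum_{A\subset V,\ |A|\in\{1,2\}}g_A\sigma_A,\qquad \sigma_A=\prod_{x\in A}\sigma_x,\qquad \sigma\in\{\pm1\}^V,
\end{equation}
with independent $g_A\sim\mathcal N(v_A,v_A)$ and
\[
v_{\{x,y\}}=\mu J(x-y),\qquad v_{\{x\}}=h,\qquad \mu\in I:=[\tfrac12,2],\quad h\ge0 .
\]
We call \emph{system} any Hamiltonian \eqref{eq:H} with arbitrary $v_A\ge0$, and we call $v_{\{x\}}$ the field at $x$. For a system put
\[
Z=2^{-|V|}\sum_\sigma e^{-H(\sigma)-\sum_Av_A/2},\qquad \Phi=2\,\E\log Z,\qquad \EE=\E\langle\cdot\rangle ,
\]
where $\langle\cdot\rangle$ is the Gibbs average over replicas $\sigma^1,\sigma^2,\dots$. The norms $\|\cdot\|_p$ refer to $\EE$. For a pair $e=\{a,a'\}$ of distinct replica labels, the \emph{overlap} at $x$ is $q_x^e=\sigma_x^a\sigma_x^{a'}$.

The model of \emph{level} $n\ge0$ keeps only the first $n$ terms of $J$. Its total weight is $a_n=t_1+\dots+t_n$. Let $\TT_n$ be the box $\Lambda_{\ell_n^7}$ with periodic boundary conditions, and let $M_n(\mu,h)=\EE\sigma_0$ for level $n$ on $\TT_n$. Thus $M_0=T(h)$.

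Constants $C,c$ depend only on $d$. We choose $P$ large in terms of $d$, and then $\ell_0$ large in terms of $d$ and $P$. Neither choice depends on the weights.

\subsection{Nishimori identities and correlation inequalities}
By gauge symmetry \cite{Nishimori}, a system is equivalent to the following planted model. One draws $\sigma^*$ uniformly, observes independent $Y_A\sim\mathcal N(v_A\sigma^*_A,v_A)$, and samples the replicas from the posterior. The overlaps have the same law in both descriptions, and $\sigma^*$ is exchangeable with the replicas. In particular $(\sigma_x)_x$ and $(q_x^e)_x$ have the same law under $\EE$.

We need a notation for sums over replicas. Suppose that $F(f_1,\dots,f_j)$ depends on $j$ pairs of labels, and is invariant under the relabellings that fix $1,\dots,k$. For $\mathsf n\ge k$, its sum over all pairs $f_i\subset\{1,\dots,\mathsf n\}$ is a polynomial in $\mathsf n$ of degree at most $2j$. We write
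\[
\sums_{f_1,\dots,f_j}F
\]
for the value of this polynomial at $\mathsf n=1$. It is a fixed linear combination of the values at $\mathsf n=k,\dots,k+2j$. Hence identities and error bounds for these integers pass to $\sum^*$. Iterated and joint starred sums agree, because the sum with ranges $\mathsf n_1\le\mathsf n_2$ is a polynomial in $(\mathsf n_1,\mathsf n_2)$.

\begin{lemma}[Derivatives]\label{lem:der}
Let the $v_A\ge0$ be affine in $t$, and put $W^f=\sum_A\dot v_A\prod_{x\in A}q_x^f+\mathrm{const}$. If $G$ is a function of the overlaps of finitely many replicas, then
\begin{equation}\label{eq:der}
\frac{d^j}{dt^j}\EE_tG=\sums_{f_1,\dots,f_j}\EE_t\big[G\,W^{f_1}\cdots W^{f_j}\big].
\end{equation}
\end{lemma}
\begin{proof}
The planted law of $Y$ has density $Z$ with respect to centered couplings. If $G$ involves $k$ replicas, $\EE G$ is therefore the centered Gaussian average of
\[
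Z^{1-k}\,2^{-k|V|}\sum_{\sigma^1,\dots,\sigma^k}G\prod_{a\le k}e^{\sum_A(Y_A\sigma_A^a-v_A/2)} .
\]
Integration by parts shows that the first derivative inserts the factor
\[
\sum_{a<a'\le k}W^{\{a,a'\}}-(k-1)\sum_{a\le k}W^{\{a,k+1\}}+\binom k2W^{\{k+1,k+2\}},
\]
which is $\sum^*_fW^f$. The constant plays no role since $\sum_f^*1=0$. Now iterate.
\end{proof}

The correlation inequalities of type I and II \cite{MNC} read
\begin{equation}\label{eq:griffiths}
\frac{\partial\Phi}{\partial v_A}=\EE\sigma_A\in[0,1],\qquad
\frac{\partial\,\EE\sigma_B}{\partial v_A}=\E\big(\langle\sigma_A\sigma_B\rangle-\langle\sigma_A\rangle\langle\sigma_B\rangle\big)^2\ge0 ,
\end{equation}
for all $B\subset V$. We use the following consequences without further comment.
\begin{itemize}
\item $\Phi$ is jointly convex in $(v_A)$, by the Schur product theorem (see also \cite{CCM}). Changing the variances changes $\Phi$ by at most $\sum_A|\Delta v_A|$.
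\item The limits $\phi$ and $\phi_n$ of $\Phi/|V|$ along cubes exist, for the full model and for level $n$, and $|\phi-\phi_n|\le1-a_n$. The usual pressure is $\phi/2$ plus an affine function of $(\mu,h)$.
\item $\EE\sigma_x$ lies between its values in any box containing $x$ with free and with plus boundary conditions.
\end{itemize}
We also use Gaussian concentration: $\log Z$ is sub-Gaussian with variance proxy $\sum_Av_A$, even when the sum over $\sigma$ is restricted to a fixed set.

\subsection{Decoupling}
The following is the mixing property that is passed from one scale to the next.

\begin{definition}[Decoupling]\label{def:dec}
Level $n$ \emph{decouples} at $(\mu,h)$ if the following holds for all $0\le r\le\ell_n^6$ and all $k$. Take any system whose variances $v_A$, for $A$ meeting $\Lambda_{r+3\ell_n^5}$, are those of level $n$ on $\Z^d$. Consider the overlaps of $k$ replicas in $\Lambda_r$, and those outside $\Lambda_{r+3\ell_n^5}$. Their joint law under $\EE$ is within $ke^{-\sqrt{\ell_n}}$, in total variation, of a product measure whose first factor depends only on $n,\mu,h,r,k$.
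\end{definition}

Level $0$ always decouples. If level $n$ decouples for all $h\in[h_1,h_2]$, then comparing a large box with $\TT_n$ gives
\begin{equation}\label{eq:phiM}
\phi_n(\mu,h_2)-\phi_n(\mu,h_1)=\int_{h_1}^{h_2}\big(M_n(\mu,h)+O(e^{-\sqrt{\ell_n}})\big)\,dh .
\end{equation}
The next criterion, in the spirit of \cite{DS}, turns a polynomial bound into this much stronger one. It is proved in Appendix \ref{app:dec}.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $n\ge1$, $\ell=\ell_n$ and $R=\ell^{11/10}$. Consider the couplings of level $n$ in $\Lambda_R$. Suppose that for every $\eta\ge h$, and all nonnegative fields within $\ell^{-1}$ of $\eta$, the values of $\EE\sigma_0$ with plus and with free boundary conditions differ by at most $\ell^{-6d-2}$. Then level $n$ decouples at $(\mu,h)$.
\end{lemma}

\section{Interpolation and cavity equations for one scale}\label{sec:step}
In this section we pass from level $n\ge0$ to level $n+1$. We set
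\begin{gather*}
b=\ell_n,\qquad \ell=\ell_{n+1}=b^P,\qquad u=\mu t_{n+1}\le2,\\
\omega=\omega_\ell,\qquad K=K_\ell,\qquad R=\ell^{11/10},\qquad\rho=\ell^{-1/60},
\end{gather*}
and often omit $\mu$. By the order in which the constants are chosen, $b^C$ is an arbitrarily small power of $\ell$, and $e^{-\sqrt b}$ is smaller than any fixed negative power of $\ell$.

We begin with the pressure. The lower bound below is the elliptic interpolation of \cite{GT,ACCM}. The upper bound uses the constrained partition function, as in \cite{EK}.

\begin{lemma}[Pressure]\label{lem:pressure}
For $0\le h\le2b$,
\[
\Big|\phi_{n+1}(h)-\max_{x\in[0,1]}\Big\{\phi_n(h+ux)-\frac{ux^2}{2}\Big\}\Big|\le\ell^{-1/3}.
\]
\end{lemma}
\begin{proof}
\emph{Lower bound.} On a large torus $V$, add to level $n$ couplings of variance $tuK$, and take the field $h+(1-t)ux$. Then
\[
\frac{d\Phi}{dt}=\frac u2\,\EE\sum_{y,z}K(y-z)(\sigma_y-x)(\sigma_z-x)-\frac u2|V|\big(x^2+K(0)\big).
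\]
The first term is nonnegative. Integrate over $t\in[0,1]$.

\emph{Upper bound.} Partition $\Z^d$ into cubes of $N=\ell^d$ sites, with a uniform random shift. The probability that $y$ and $z$ lie in the same cube is $NK(y-z)$. By convexity of $\Phi$ we may therefore replace $uK$ by the variance $u/N$ within the cubes of a fixed partition. Removing the old couplings between cubes costs $Cb/\ell$ per site. Hence $\phi_{n+1}(h)\le 2N^{-1}\E\log Z+Cb/\ell$, where $Z$ now refers to one cube.

Let $\bar\sigma$ be the mean spin, and let $Z_x$ be the part of $Z$ with $\bar\sigma=x$. Since $\EE\bar\sigma\ge0$, the event $\bar\sigma\ge0$ has probability at least $(N+1)^{-1}$. So some $x\ge0$ satisfies $\E[Z_x/Z]\ge(N+1)^{-2}$. Concentration of $\log Z$ and $\log Z_x$ gives
\[
\E\log Z\le\E\log Z_x+C\sqrt{bN\log N}.
\]
In $Z_x$ we replace the new couplings by an additional field $ux$. The means of these two terms contribute the constants $\frac u2(Nx^2-1)$ and $uNx^2$. Their centered parts have covariances $\frac u2(Nq^2-1)$ and $uNxq$, where $q$ is the mean overlap. Gaussian interpolation and the inequality $q^2-2xq\ge-x^2$ give
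\[
\E\log Z_x\le\E\log Z'-uNx^2/4,
\]
where $Z'$ is the partition function of level $n$ in the cube with field $h+ux$. Finally $2\E\log Z'\le N\phi_n(h+ux)$ by \eqref{eq:griffiths}.
\end{proof}

The rest of the step requires the maximizer to be stable.

\begin{definition}[Admissible points]\label{def:adm}
The point $(\mu,h)$ is \emph{admissible} if there is a $C^1$ function $m(\eta)$ on $[(h-b^{-3})_+,\infty)$ with the following properties, where $\eta^*=\eta+um(\eta)$.
\begin{enumerate}
\item[(A1)] Level $n$ decouples at $(\mu,\eta^*)$, and $m(\eta)=M_n(\mu,\eta^*)$.
\item[(A2)] $u\,\partial_hM_n(\mu,\eta^*)\le1-b^{-2}$, $\ 0\le m'(\eta)\le b^2$ and $m(\eta)\le b^2\eta$.
\item[(A3)] $x=m(\eta)$ maximizes $\phi_n(\eta+ux)-ux^2/2$ on $[0,1]$, up to an error $O(e^{-\sqrt b})$.
\end{enumerate}
\end{definition}

Increasing $h$ preserves admissibility. For $\eta_1,\eta_2\le2b$ in the above range, Lemma \ref{lem:pressure} and \eqref{eq:phiM} give
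\begin{equation}\label{eq:phinew}
\phi_{n+1}(\eta_2)-\phi_{n+1}(\eta_1)=\int_{\eta_1}^{\eta_2}m(\eta)\,d\eta+O(\ell^{-1/3}).
\end{equation}
Fix an admissible point, and write $m=m(h)$ and $h^*=h+um$. A \emph{box system} has the couplings of level $n+1$ in $\Lambda_R$ and fields $h_x\in[0,h+3]$, with $|h_x-h|\le\ell^{-1}$ on $\Lambda_{R-\ell}$. Plus boundary conditions amount to extra fields near the boundary, so they are included. Put
\[
\delta_x=(h_x-h)\mathbf 1_{\Lambda_{R/2}}(x),\qquad \bar q^e_x=q_x^e-m,\qquad \zeta^e=\omega*\bar q^e .
\]

\begin{definition}[Interpolating model]\label{def:int}
Given a box system and $y\in\Lambda_{R/3}$, let $B=y+\Lambda_{b^7}$ and
\begin{equation}\label{eq:W}
W^f=\frac u2\sum_{(x,x'):\ x\in B\text{ or }x'\in B}K(x-x')\,\bar q_x^f\bar q_{x'}^f+\sum_{x\in B}\delta_x\bar q_x^f .
\end{equation}
Since $(q_x^f)^2=1$, this has the form required in Lemma \ref{lem:der}. We denote by $\EE_t$, $t\in[0,1]$, the corresponding path of systems that ends at the box system at $t=1$.
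\end{definition}

At $t=0$ the new couplings that meet $B$ are absent and the field in $B$ equals $h^*$. The field at $x\notin B$ is $h_x+um\sum_{x'\in B}K(x-x')$. All variances along the path are thus nonnegative.

\begin{lemma}[Concentration]\label{lem:conc}
Fix $p<\infty$ and let $\ell_0$ be large. In every box system and every interpolating model, $\|\zeta_x^e\|_p\le\rho^2$ whenever $x+\Lambda_\ell\subset\Lambda_{R/2}$.
\end{lemma}

The proof is in Appendix \ref{app:conc}. Only values of $p$ bounded in terms of $d$ will be used.

Let $k_0=60(100d+1)$. We denote by $\kappa$ the joint cumulants of overlaps under $\EE$, for level $n$ on $\TT_n$ at $(\mu,h^*)$. On polynomials in the formal variables $q_z^f$ define
\[
D_z^f=\frac{\partial}{\partial q_z^f}+u(\omega*\zeta^f)_z+\delta_z .
\]
The next identity combines the cavity method \cite{Talagrand} with the cumulant expansion used for random matrices \cite{KKP}. The cavity is the whole box $B$.

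\begin{proposition}[Cavity equations]\label{prop:cav}
Let $y\in\Lambda_{R/3}$, and let $G$ be a product of fewer than $k_0$ factors $\zeta_x^{e'}$ with $x\in\Lambda_{R/3}$. In every box system
\begin{multline}\label{eq:cav}
\EE[\bar q_y^eG]=\sum_{j=1}^{5k_0}\frac1{j!}\sum_{z_1,\dots,z_j\in\Lambda_{b^7}}\ \sums_{f_1,\dots,f_j}\kappa\big(q_0^e,q_{z_1}^{f_1},\dots,q_{z_j}^{f_j}\big)\,\EE\big[D^{f_1}_{y+z_1}\cdots D^{f_j}_{y+z_j}G\big]\\+O(b^C\rho^{2k_0}).
\end{multline}
\end{proposition}
\begin{proof}
The first sum in \eqref{eq:W} equals $u\sum_{x\in B}\bar q^f_x(\omega*\zeta^f)_x+O(|B|^2\ell^{-d})$. By Lemma \ref{lem:conc}, $\|W^f\|_p\le b^C\rho^2\le\rho$ along the path. For a bounded integer $\mathsf n$ put
\[
S=\sum_{f\subset\{1,\dots,\mathsf n\}}W^f,\qquad X=\sum_{i<2k_0}\frac{S^i}{i!}.
\]
By Lemma \ref{lem:der} and Taylor's formula, any bounded function $F$ of the overlaps of boundedly many replicas satisfies
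\begin{equation}\label{eq:taylor}
\EE_1F=\EE_0[FX]\big|_{\mathsf n=1}+O(\rho^{2k_0}).
\end{equation}

Keep $\mathsf n$ fixed. The polynomial $GX$ has degree at most $5k_0$, so we have the exact expansion
\[
\EE_0[\bar q_y^e\,GX]=\sum_{j=0}^{5k_0}\frac1{j!}\sum_{x_i,f_i}\kappa_0\big(\bar q_y^e,q_{x_1}^{f_1},\dots,q_{x_j}^{f_j}\big)\,\EE_0\Big[\frac{\partial^j(GX)}{\partial q_{x_1}^{f_1}\cdots\partial q_{x_j}^{f_j}}\Big],
\]
where $\kappa_0$ denotes cumulants under $\EE_0$. By (A1), Definition \ref{def:dec} applies both to $\EE_0$ around $y$ and to $\TT_n$.

If all $x_i$ lie in $y+\Lambda_{b^6}$, then $\kappa_0$ equals the translated torus cumulant up to $O(e^{-\sqrt b})$. In particular the term $j=0$ is negligible. Otherwise there is an annulus around $y$ of width $3b^5$, contained in $y+\Lambda_{b^6}$, that contains none of the $x_i$. It splits the variables into two almost independent groups, so $\kappa_0=O(e^{-\sqrt b})$. The same holds for $\kappa$. There are at most $\ell^C$ terms. We may therefore restrict the sum to $x_i\in B$ and replace $\kappa_0$ by $\kappa$, with total error $\ell^Ce^{-\sqrt b}$.

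For $x\in B$ we have $\partial S/\partial q_x^f=u(\omega*\zeta^f)_x+\delta_x$. If $X$ were $e^S$, the derivative above would thus be $X\,D^{f_1}_{x_1}\cdots D^{f_j}_{x_j}G$. For the truncated exponential, the difference consists of terms with at least $2k_0$ factors, each equal to $S$ or to a derivative of $S$. Each factor is $O(\rho)$ in $L^p$, so these terms contribute $O(b^C\rho^{2k_0})$. Evaluate at $\mathsf n=1$ and apply \eqref{eq:taylor} to both sides.
\end{proof}

We now show that these equations determine the magnetization to high precision, whatever the boundary conditions.

\begin{proposition}[One scale]\label{prop:step}
On the set of $(\mu,h^*)$ where $u\,\partial_hM_n(\mu,h^*)\le1-b^{-2}$ there is a smooth function $\mathcal E$ whose derivatives of orders $0,\dots,4$ are bounded by $b^C\rho$, with the following property. At every admissible point level $n+1$ decouples, and
\[
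M_{n+1}(\mu,h)=m+\mathcal E(\mu,h^*)+O(\ell^{-100d}).
\]
\end{proposition}
\begin{proof}
\emph{The linear system.} A \emph{word} is a list $w=((x_1,e_1),\dots,(x_k,e_k))$ of sites and pairs of labels, of length $|w|=k\in[1,k_0]$. Put $r(w)=\max_i|x_i|$ and $L=\ell^{21/20}$. On functions of words that are invariant under relabelling of replicas we use the norm
\[
\|U\|=\sup_w|U(w)|\,\rho^{-|w|}e^{-r(w)/L}.
\]
Given a box system, let $U(w)=\EE\prod_i\zeta_{x_i}^{e_i}$ if $r(w)\le R/3$, and $U(w)=0$ otherwise. Apply \eqref{eq:cav} with $e=e_1$ and $G=\prod_{i\ge2}\zeta_{x_i}^{e_i}$, and average over $y$ with weight $\omega(x_1-y)$.

Each operator $D$ does one of three things. It adds a letter within distance $3\ell$ of $x_1$, which we place first, with total coefficient $u$. It deletes a letter, with coefficient at most $\ell^{-1}=\rho^{60}$. Or it multiplies by $\delta_z$, which is at most $\rho^{60}$ in absolute value. It follows that every term has operator norm at most $b^C\rho$, except the term with $j=1$ that adds a letter. In that term we replace $K(\cdot+z)$ by $K$, at a cost $b^C/\ell$. It then becomes $uK\mathcal C$. Here $K$ acts by convolution on $x_1$, and $\mathcal C$ acts on $e_1$, through a starred sum, with matrix
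\[
\mathcal C(e,f)=\sum_{z\in\TT_n}\kappa(q_0^e,q_z^f)=:c_{|e\cap f|}.
\]
Products of more than $k_0$ factors contribute $O(b^C\rho^{2k_0})$ by Lemma \ref{lem:conc}, and we drop them. We collect the empty products in a source $F$. The result is
\begin{equation}\label{eq:lin}
U=uK\mathcal CU+\mathcal NU+F+F',\qquad\|\mathcal N\|+\|F\|\le b^C\rho,\qquad\|F'\|\le b^C\rho^{k_0}.
\end{equation}
For words with $r(w)\le R/4$ the bound on $F'$ comes from \eqref{eq:cav}. For the other words all terms are $O(b^C\rho^{|w|})$, and the factor $e^{-R/(4L)}$ in the norm is enough. The operator $\mathcal N$ and the source $F$ depend only on $u$, $\kappa$ and $\delta$.

\emph{Stability.} Let $\mathsf S(e,f)=|e\cap f|$ and $\mathsf O(e,f)=1$. Then
\[
\mathcal C=\lambda_1+(c_1-c_0)\mathsf S+c_0\mathsf O,\qquad \lambda_1=c_2-2c_1+c_0=\partial_hM_n(\mu,h^*),
\]
by \eqref{eq:griffiths}. With $\mathsf n$ replicas, counting gives
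\[
\mathsf S^2=(\mathsf n-2)\mathsf S+4\mathsf O,\qquad \mathsf{SO}=\mathsf{OS}=2(\mathsf n-1)\mathsf O,\qquad \mathsf O^2=\tbinom{\mathsf n}2\mathsf O .
\]
At $\mathsf n=1$ these relations imply
\begin{equation}\label{eq:minpol}
(\mathcal C-\lambda_1)^2(\mathcal C-\lambda_2)=0,\qquad\lambda_2=\lambda_1-(c_1-c_0).
\end{equation}
These are the eigenvalues of de Almeida and Thouless \cite{AT} for one replica. By translation invariance of the torus,
\[
c_1-c_0=\frac1{|\TT_n|}\,\E\sum_{x,z}\langle\sigma_x\rangle\big(\langle\sigma_x\sigma_z\rangle-\langle\sigma_x\rangle\langle\sigma_z\rangle\big)\langle\sigma_z\rangle\ge0 .
\]
Hence $u\lambda_1$ and $u\lambda_2$ both lie in $[-b^C,1-b^{-2}]$.

For $\lambda$ in this interval let $Q=(|\lambda|+\lambda K)/(1+|\lambda|)$. Ellipticity gives $0\le\hat Q\le1-b^{-C}$, and
\[
(1-\lambda K)^{-1}=1+\frac{\lambda}{1+|\lambda|}\sum_{j\ge0}KQ^j .
\]
The kernel of $KQ^j$ is supported in $\Lambda_{(j+1)\ell}$, and $\sum_xK(x)^2\le\ell^{-d}$. By Cauchy--Schwarz and Plancherel, the sum of the absolute values of this kernel is at most $C(j+1)^{d/2}(1-b^{-C})^j$. Since $L/\ell\gg b^C$, we obtain $\|(1-\lambda K)^{-1}\|\le b^C$ in our norm. By \eqref{eq:minpol}, the product $(1-u\lambda_1K)^2(1-u\lambda_2K)$ equals $1-uK\mathcal C$ times a polynomial in $K$ and $\mathcal C$ of norm at most $b^C$. Thus $\|(1-uK\mathcal C)^{-1}\|\le b^C$, and \eqref{eq:lin} gives
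\begin{equation}\label{eq:sol}
\big\|U-(1-uK\mathcal C-\mathcal N)^{-1}F\big\|\le b^C\rho^{k_0}.
\end{equation}

\emph{Conclusion.} Use \eqref{eq:cav} with $y=0$ and $G=1$. Up to $O(b^C\rho^{2k_0})$, it expresses $\EE\sigma_0-m$ as an affine function of $U$, whose constant and linear parts have norm at most $b^C\rho$. Inserting \eqref{eq:sol}, we find
\[
\EE\sigma_0=m+\mathcal E(\mu,h^*,\delta)+O(\ell^{-100d}),
\]
where $\mathcal E$ does not depend on the fields outside $\Lambda_{R/2}$. Plus and free boundary conditions therefore give the same value up to $O(\ell^{-100d})$. This also holds at every $\eta\ge h$, so Lemma \ref{lem:dec} gives decoupling.

For $\delta=0$ these two values enclose $M_{n+1}(\mu,h)$, and we set $\mathcal E(\mu,h^*)=\mathcal E(\mu,h^*,0)$. This function is built from $u$ and $\kappa$ alone, and its construction needs only $u\lambda_1\le1-b^{-2}$. By Lemma \ref{lem:der}, the derivatives of $\kappa$ in $(\mu,h^*)$ up to order four are bounded by $b^C$. The derivatives of $\mathcal C$, $\mathcal N$ and $F$ thus obey the same bounds as these objects do. The resolvent identity gives the bounds on $\mathcal E$.
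\end{proof}

\section{Solution of the model}\label{sec:solution}
The convenient variable is the total field $s=h+\mu a_nM$. In this variable an exact mean-field step would leave the magnetization unchanged.

The function $T$ in \eqref{eq:T} has bounded derivatives of all orders, by Lemma \ref{lem:der}. It is increasing and concave \cite{DAM,DBM}, with $T(0)=0$, $T'(0)=1$ and $T''(0)=-2$ \cite{ACCM}. Below, $C^k$ norms are taken on $I\times[0,\infty)$ unless a set is indicated.

\begin{lemma}[Shape]\label{lem:shape}
Let $\tilde T(\mu,0)=0$, $\|\tilde T-T\|_{C^3}\le\ell_0^{-1}$ and $a\in[0,1]$. Put $\Gamma=1-\mu a\tilde T/s$. Then $\Gamma$ is $C$-Lipschitz, and $|\partial_s\tilde T|\le2$, $\partial_s(s\Gamma)\le2$. For $s\le20$ we have $\tilde T/s\ge1/25$ and $\partial_s(\tilde T/s)\le-c$.

For $0<\theta\le\frac12$ and fixed $\mu$, the set $\{s:\Gamma\ge\theta\}$ is a half-line $[s_0,\infty)$ with $s_0\le20$. On it $\partial_s(s\Gamma)\ge\theta$, and $s\mapsto s\Gamma$ maps it onto $[\theta s_0,\infty)$.
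\end{lemma}
\begin{proof}
We have $\tilde T/s=\int_0^1\partial_s\tilde T(\mu,\lambda s)\,d\lambda$, so $\tilde T/s$ is close to $T/s$ in $C^2$. Moreover $(T/s)'=\int_0^1\lambda T''(\lambda s)\,d\lambda<0$. This gives the first assertions. It also shows that on $[0,20]$ the function $\Gamma$ is nondecreasing and $\partial_s(s\Gamma)\ge\Gamma$. For $s\ge20$ we have $0\le T'\le T/s\le1/20$, so $\Gamma$ and $\partial_s(s\Gamma)$ both exceed $\frac12$. Finally, either $s_0=0$ or $\Gamma(s_0)=\theta$.
\end{proof}

Level $n$ will be controlled at a distance $\theta_n$ from its own instability. Set $\theta_0=\ell_0^{-1}$ and
\[
\theta_{n+1}=\theta_n^-+\ell_n^{-1},\qquad \theta_n^-=\begin{cases}0&\text{if }t_{n+1}\ge200\,\theta_n,\\ \theta_n&\text{otherwise.}\end{cases}
\]
For all weights, $\theta_n\le3/\ell_0$. Consider the \emph{tail condition}
\begin{equation}\label{eq:tail}
t_n\ge\ell_n^{-\alpha}\quad\text{for all }n\ge1,\qquad \alpha:=\frac1{2P^2}.
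\end{equation}
Under this condition, induction shows that $\theta_n^-=0$ and $\theta_n\le\ell_{n+1}^{-2\alpha}$ for all $n$. In particular $\theta_n\to0$.

\begin{proposition}[Iteration]\label{prop:iter}
There are functions $T_n(\mu,s)$ with $T_0=T$, $T_n(\mu,0)=0$ and $\|T_{n+1}-T_n\|_{C^3}\le\ell_n^{-2}$, with the following property. Put
\[
\Gamma_n=1-\mu a_nT_n/s,\qquad H_n=s\Gamma_n,\qquad\mathcal D_n=\{(\mu,s):\Gamma_n\ge\theta_n\}.
\]
On $\mathcal D_n$, level $n$ decouples at $(\mu,H_n)$ and $M_n(\mu,H_n)=T_n$.
\end{proposition}
\begin{proof}
The case $n=0$ is trivial. Assume the statement up to level $n$, so that Lemma \ref{lem:shape} applies to $T_n$. We use the notation of Section \ref{sec:step}. On $\mathcal D_n$ we have $T_n=M_n(\mu,s-\mu a_nT_n)$ and $\partial_hM_n\ge0$. By implicit differentiation and Lemma \ref{lem:der}, $\|T_n\|_{C^4(\mathcal D_n)}\le b^C$. Put
\[
\tilde\Gamma=\Gamma_n-uT_n/s,\qquad\tilde H=s\tilde\Gamma=H_n-uT_n,\qquad\mathcal U_\lambda=\{\tilde\Gamma\ge\theta_n^-+\lambda/b\}.
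\]
Then $\mathcal U_{1/8}\subset\mathcal D_n$. This is clear if $\theta_n^-=\theta_n$ or $s\ge20$. Otherwise $u\ge100\theta_n$, and $\Gamma_n\ge uT_n/s\ge4\theta_n$.

\emph{Admissibility.} We claim that $(\mu,\tilde H(\mu,s))$ is admissible for $(\mu,s)\in\mathcal U_{1/4}$. On $\mathcal U_{1/8}$ we have $\partial_s\tilde H\ge1/(8b)$, and we define $m$ there by $m\circ\tilde H=T_n$. Since $\tilde\Gamma$ is Lipschitz, $\mathcal U_{1/8}$ contains $\{\mu\}\times[(s-c/b)_+,\infty)$. So $m$ is defined on the range required in Definition \ref{def:adm}. If $\eta=\tilde H$ then $\eta^*=H_n$, which gives (A1). Condition (A2) follows from
\[
1-u\,\partial_hM_n=\frac{\partial_s\tilde H}{\partial_sH_n}\ge\frac1{16b},\qquad 0\le m'=\frac{\partial_sT_n}{\partial_s\tilde H}\le16b,\qquad T_n\le2s\le16b\,\tilde H .
\]

For (A3) we may assume $u>0$. Let $g(x)=\phi_n(\eta+ux)-ux^2/2$, and let $[s_n,\infty)$ be the section of $\mathcal D_n$ at $\mu$. We omit errors $O(e^{-\sqrt b})$. If $\eta+ux\ge\theta_ns_n$, write $\eta+ux=H_n(s')$ with $s'\ge s_n$. By \eqref{eq:phiM},
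\[
g'(x)=u\big(T_n(s')-x\big)=\eta-\tilde H(s').
\]
The function $\tilde H$ is increasing on the half-line where $\tilde\Gamma>0$ and is nonpositive elsewhere. So on this range of $x$ the maximum of $g$ is at $m(\eta)$.

The case $\eta+ux<\theta_ns_n$ can occur only if $\theta_n^-=0$. Then $x_n:=T_n(s_n)\in[s_n/25,1]$ satisfies $ux_n\ge4\theta_ns_n$, so it lies in the range already treated. Since $M_n$ and $\phi_n$ are increasing,
\[
g(x_n)\ge\phi_n(\theta_ns_n)+x_n(ux_n-\theta_ns_n)-\frac{ux_n^2}2\ge\phi_n(\theta_ns_n)\ge g(x).
\]
This proves (A3) and the claim.

\emph{The correction.} On $\mathcal U_{1/4}$ let $\Delta=M_{n+1}(\mu,\tilde H)-T_n$ and $\Delta'=\Delta-\mathcal E(\mu,H_n)$. Proposition \ref{prop:step} gives $|\Delta'|\le C\ell^{-100d}$. Lemma \ref{lem:der} gives $\|M_{n+1}\|_{C^4}\le C|\TT_{n+1}|^4$, and hence $\|\Delta'\|_{C^4(\mathcal U_{1/4})}\le\ell^{29d}$.

Every point of $\mathcal U_{1/2}$ lies in a square of side $\varepsilon=\ell^{-30d}$ contained in $\mathcal U_{1/4}$. On such a square, the interpolation inequality for derivatives gives
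\[
\|\Delta'\|_{C^3}\le C\big(\varepsilon\|\Delta'\|_{C^4}+\varepsilon^{-3}\|\Delta'\|_{C^0}\big)\le C\ell^{-d}.
\]
Therefore $\|\Delta\|_{C^3(\mathcal U_{1/2})}\le b^C\rho$. By spin-flip symmetry, $\Delta=0$ at the points with $s=0$.

Choose a cutoff $\psi$ that equals $1$ on $\mathcal U_{3/4}$, vanishes outside $\mathcal U_{5/8}$, and has $\|\psi\|_{C^3}\le Cb^3$. For each $\mu$ the map $\Theta(s)=s+\mu a_{n+1}\psi\Delta$ is a diffeomorphism of $[0,\infty)$. Define
\[
T_{n+1}(\mu,\Theta(s))=T_n(\mu,s)+(\psi\Delta)(\mu,s).
\]
The difference $T_{n+1}-T_n$ is supported in $\mathcal U_{1/2}$, where $T_n$ has four derivatives bounded by $b^C$. Thus $\|T_{n+1}-T_n\|_{C^3}\le b^C\rho\le b^{-2}$. By construction $H_{n+1}(\mu,\Theta(s))=\tilde H(\mu,s)$.

Suppose that $(\mu,\Theta(s))\in\mathcal D_{n+1}$. Then $\tilde\Gamma(\mu,s)\ge\theta_{n+1}-Cb^{-2}$, so $(\mu,s)\in\mathcal U_{3/4}$. There level $n+1$ decouples, $\psi=1$, and $M_{n+1}(\mu,\tilde H)=T_n+\Delta=T_{n+1}(\mu,\Theta(s))$.
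\end{proof}

We can now state the main results.

\begin{theorem}[Thermodynamic limit]\label{thm:eos}
For every $d\ge1$ there is an integer $P$ such that the following holds for all sufficiently large odd $\ell_0$ and all weights $t_n\ge0$ with sum $1$. Let $h_0=0$ if the tail condition \eqref{eq:tail} holds, and $h_0=60/\ell_0$ otherwise. There is a function $\mathcal T$ on $I\times[0,\infty)$ with
\[
\mathcal T(\mu,0)=0,\qquad\|\mathcal T-T\|_{C^3}\le\ell_0^{-1},
\]
such that for all $\mu\in I$ and $h>h_0$ the derivative $M=\partial_h\phi(\mu,h)$ exists and is the unique nonnegative solution of
\begin{equation}\label{eq:consistency}
M=\mathcal T(\mu,\,h+\mu M).
\end{equation}
In this region $M$ is of class $C^3$. As $r\to\infty$, the magnetization per site and the overlap per site in $\Lambda_r$ both converge to $M$ in $L^2(\EE)$.
\end{theorem}
\begin{proof}
Let $\mathcal T=\lim_nT_n$ and $\Gamma=1-\mu\mathcal T/s$. With $s=h+\mu M$, equation \eqref{eq:consistency} reads $s\Gamma(\mu,s)=h$. By Lemma \ref{lem:shape} it has exactly one solution for $h>0$, and $\partial_s(s\Gamma)>0$ there. The solution is therefore $C^3$ in $(\mu,h)$.

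Let $h>h_0$. For large $n$ we have $h\ge20\theta_n$, so $h=H_n(\mu,s^{(n)})$ for a point $(\mu,s^{(n)})\in\mathcal D_n$, and $M_n(\mu,h)=T_n(\mu,s^{(n)})$. The $s^{(n)}$ lie in $[h,h+2]$, and each limit point solves $s\Gamma=h$. Hence $M_n(\mu,h)$ converges to the solution $M$ of \eqref{eq:consistency}. Letting $n\to\infty$ in \eqref{eq:phiM} gives $\partial_h\phi=M$.

For the last assertion, apply \eqref{eq:tailbound} of Appendix \ref{app:conc} to the whole box with $\eta=h$ and $\tau=N^{1/4}$. Let $r\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{theorem}[Critical behaviour]\label{thm:crit}
In the setting of Theorem \ref{thm:eos}, assume \eqref{eq:tail}. For $\mu\in I$ put
\[
M_*(\mu)=\lim_{h\downarrow0}M(\mu,h),\qquad \chi(\mu)=\lim_{h\downarrow0}\partial_hM(\mu,h).
\]
There are constants $\mu_c,A_1,A_2$, each equal to $1+O(\ell_0^{-1})$, such that:
\begin{enumerate}
\item As $(\mu,h)\to(\mu_c,0)$ with $h>0$,
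\[
h=M\big[A_1(\mu_c-\mu)+A_2M+O\big((\mu-\mu_c)^2+M^2\big)\big].
\]
\item $M_*$ is continuous, vanishes for $\mu\le\mu_c$ and is positive for $\mu>\mu_c$. As $\mu\downarrow\mu_c$, $M_*(\mu)\sim(A_1/A_2)(\mu-\mu_c)$. Thus $\beta=1$.
\item As $h\downarrow0$, $M(\mu_c,h)\sim\sqrt{h/A_2}$. Thus $\delta=2$.
\item $\chi(\mu)$ is finite for $\mu\ne\mu_c$, and $\chi(\mu)\sim(A_1|\mu-\mu_c|)^{-1}$ on both sides of $\mu_c$. Thus $\gamma=\gamma'=1$.
\item For $\mu<\mu_c$ and $h=0$, with free boundary conditions,
\[
\chi(\mu)=\sum_{x\in\Z^d}\lim_{r\to\infty}\E\langle\sigma_0\sigma_x\rangle_{\Lambda_r}=\sum_{x\in\Z^d}\lim_{r\to\infty}\E\langle\sigma_0\sigma_x\rangle^2_{\Lambda_r}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{1.} The function $\Gamma=1-\mu\mathcal T/s$ is $C^2$. At $s=0$ it satisfies
\[
\Gamma=1-\mu+O(\ell_0^{-1}),\qquad\partial_\mu\Gamma=-1+O(\ell_0^{-1}),\qquad\partial_s\Gamma=\mu+O(\ell_0^{-1}).
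\]
So $\Gamma(\cdot,0)$ has a unique zero $\mu_c$. Put $A_1=-\mu_c\,\partial_\mu\Gamma(\mu_c,0)$ and $A_2=\mu_c^2\,\partial_s\Gamma(\mu_c,0)$. We have $h=s\Gamma$ and $M=s(1-\Gamma)/\mu$. As $(\mu,h)\to(\mu_c,0)$ we have $s\to0$, and so $s=\mu_cM(1+O(|\mu-\mu_c|+M))$. Now expand $\Gamma$ to first order.

\emph{2 and 3.} As $h\downarrow0$, $s$ tends to $0$ if $\mu\le\mu_c$. If $\mu>\mu_c$ it tends to the unique zero $s_*\in(0,20)$ of $\Gamma(\mu,\cdot)$. Since $\partial_s\Gamma\ge c$ on $[0,20]$, the limit is continuous in $\mu$. The asymptotics follow from part 1.

\emph{4.} We have $\partial_hM=\partial_s\mathcal T/(\Gamma+s\,\partial_s\Gamma)$. As $h\downarrow0$ the denominator tends to $\Gamma(\mu,0)$ below $\mu_c$, and to $s_*\partial_s\Gamma(\mu,s_*)$ above it. Both limits are positive and asymptotic to $A_1|\mu-\mu_c|/\mu_c$. The numerator tends to $1/\mu_c$ at the critical point.

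\emph{5.} The limits exist by \eqref{eq:griffiths} and agree by the Nishimori identity. Call them $G(x)$. For large $n$ we have $(\mu,0)\in\mathcal D_n$, so on $\TT_n$
\[
\sum_{x\in\TT_n}\EE\sigma_0\sigma_x=\partial_hM_n(\mu,0)=\frac{\partial_sT_n(\mu,0)}{\Gamma_n(\mu,0)}\longrightarrow\chi(\mu).
\]
By decoupling, the terms with $|x|>\ell_n^6$ are $O(e^{-\sqrt{\ell_n}})$. The others agree, up to the same error, with those of level $n$ in a large free box, which are at most $G(x)$. Hence $\chi\le\sum_xG(x)$. Conversely, the sum on $\TT_n$ dominates the sum for level $n$ in any fixed free box. Let $n\to\infty$, and then let the box grow.
\end{proof}

\begin{remark}
An example is $t_n=\ell_n^{-\alpha}$ for $n\ge2$, with the remaining weight on $t_1$. Then $J$ is a finite-range Kac potential plus a tail of small total mass, and $J(x)=O(|x|^{-d-\alpha})$ as $|x|\to\infty$.
\end{remark}

\begin{remark}
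The tail condition enters only through $\theta_n\to0$. When the full model is critical, level $n$ lacks the weight $1-a_n$ and is subcritical by about that amount. When the full model is ordered, the longer scales act on level $n$ as a positive field. So no truncated model is ever studied at its own critical point.
\end{remark}

\section{Perspectives and conclusions}\label{sec:concl}
For the multi-scale interactions above, the consistency equation of \cite{ACCM} survives in finite dimension. Fluctuations move the critical point and the amplitudes, and leave the exponents unchanged. In the language of inference the model is $\Z_2$ synchronization on $\Z^d$, and $1-M(\mu,h)$ is the minimal mean square error per spin with side information of strength $h$. Theorem \ref{thm:crit} gives the behaviour of this error at the recovery threshold.

We have not proved the prediction for finite-range interactions above six dimensions, or for pure power laws. For a single Kac potential, Theorem \ref{thm:eos} applies only when $h>60/\ell_0$. The separation of scales is used in an essential way in Proposition \ref{prop:cav}: the new couplings must be a small perturbation on a box in which the old ones have already mixed. For a power law, consecutive scales interact at order one. Our exponent $\alpha$ is also far below $d/3$, where power counting places the end of the mean-field regime.

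\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of the Concentration Lemma}\label{app:conc}
\begin{proof}[Proof of Lemma \ref{lem:conc}]
The argument has three steps.

\paragraph{A tail bound.} Consider a system whose field is at least $\eta>0$ on a set $\mathcal Q$ of $N$ sites, and let $\bar\sigma$ be the mean spin in $\mathcal Q$. Let $0<\varepsilon<\frac12$ and $\eta_\pm=\eta(1\pm\varepsilon)^2$. Suppose that adding $\eta_\pm-\eta$ to the field in $\mathcal Q$ changes $\Phi$ by
\begin{equation}\label{eq:response}
N(\eta_\pm-\eta)\big(m+O(\varepsilon')\big),
\end{equation}
where $m\in[0,1]$. Let $\mathcal V\ge1$ bound $\sum_Av_A$ in all three systems. We claim that for $\tau\ge1$, with probability at least $1-Ce^{-\tau}$ under $\EE$,
\begin{equation}\label{eq:tailbound}
|\bar\sigma-m|\le C\Big(\varepsilon+\varepsilon'+\frac{\tau\sqrt{\mathcal V}}{\varepsilon\eta N}\Big).
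\end{equation}

Split off from the random field in $\mathcal Q$ an independent part $\eta+\sqrt\eta\,z_x$, with $z_x$ standard Gaussian. Define $Z_\pm$ by replacing $\eta$ with $\eta_\pm$ and keeping the same $z_x$. A replica is exchangeable with the planted configuration, so $\sum_{x\in\mathcal Q}(\sqrt\eta+z_x)\sigma_x=\sqrt\eta N+\sqrt N\xi$, where $\xi$ is standard Gaussian under $\EE$. Using this identity to eliminate $\sum_xz_x\sigma_x$, we get
\[
\frac{Z_\pm}{Z}=\Big\langle\exp\Big(\pm\varepsilon\eta N\big(\bar\sigma+O(\varepsilon)\big)\pm\varepsilon\sqrt{\eta N}\,\xi\Big)\Big\rangle .
\]
By Markov's inequality, the exponent exceeds $\log(Z_\pm/Z)+\tau$ with Gibbs probability at most $e^{-\tau}$. By \eqref{eq:response} and Gaussian concentration, outside an event of probability $Ce^{-\tau}$ we have $|\xi|\le\tau$ and
\[
\log(Z_\pm/Z)\le\pm\varepsilon\eta Nm+C\varepsilon\eta N(\varepsilon+\varepsilon')+2\tau\sqrt{\mathcal V}.
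\]
The two signs give the two sides of \eqref{eq:tailbound}.

\paragraph{Local magnetizations.} Assume $h\le b$, and put $\varepsilon=\ell^{-1/25}$ and $\lambda=4b\varepsilon$. Take the couplings of level $n+1$ in $\Lambda_R$, with nonnegative fields that are within $\lambda$ of $h$ on $\Lambda_{R-\ell}$. We claim that
\begin{equation}\label{eq:local}
|\EE\sigma_x-m|\le b^C\varepsilon\qquad\text{for }x\in\Lambda_{R/2}.
\end{equation}
Every translate of $\Lambda_{R/8}$ that contains $x$ lies in $\Lambda_{R-\ell}$. Averaging over these translates, we see that $\EE\sigma_x$ is at most the magnetization per site of $\Lambda_{R/8}$ with plus boundary conditions and field $h+\lambda$. In that box $\Phi$ per site differs from $\phi_{n+1}$ by $O(\ell/R)$. By convexity and \eqref{eq:phinew},
\[
\EE\sigma_x\le\frac{\phi_{n+1}(h+\lambda+\varepsilon)-\phi_{n+1}(h+\lambda)+C\ell^{-1/10}}{\varepsilon}\le m+b^C\varepsilon .
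\]
If $h\ge\lambda+\varepsilon$, the lower bound follows in the same way from the free box and the interval $[h-\lambda-\varepsilon,h-\lambda]$. Here we use $\lambda+\varepsilon\le b^{-3}$. If $h<\lambda+\varepsilon$, then $m\le b^C\varepsilon$ by (A2), and the lower bound is trivial.

\paragraph{Conclusion.} Let $\mathcal Q$ be the cube of side $\ell$ centered at $x$, so that $\zeta_x^e$ has the law of $\bar\sigma-m$. In a box system, and along the interpolation, the field in $\mathcal Q$ is at least $h-\ell^{-1}$.

Suppose that $2\varepsilon\le h\le b$, and take $\eta=h-\ell^{-1}\ge\varepsilon$. For a box system, integrating \eqref{eq:local} gives \eqref{eq:response} with $\varepsilon'=b^C\varepsilon$. An interpolating model differs from it by at most $C|B|\le b^C$ in $\sum_A|\Delta v_A|$. This is negligible compared with $N|\eta_\pm-\eta|\varepsilon\ge\ell^d\varepsilon^3$, so \eqref{eq:response} still holds. We have $\mathcal V\le Cb\,\ell^{11d/10}$. Taking $\tau=\ell^{1/25}$ in \eqref{eq:tailbound} gives $\|\bar\sigma-m\|_p\le b^C\varepsilon\le\rho^2$.

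If $h<2\varepsilon$, raise the field in $\mathcal Q$ by $\varepsilon$ and take $\eta=\varepsilon$. The same argument applies to the modified system and gives $\|\bar\sigma\|_p\le b^C\varepsilon$, because $m\le2b^2\varepsilon$. By \eqref{eq:griffiths} the even moments of $\bar\sigma$ are smaller in the original system.

If $h>b$, then $m$ and all $\EE\sigma_y$ with $y\in\mathcal Q$ are at least $T(b-1)\ge1-Ce^{-b/8}$. The bound is then immediate.
\end{proof}

\section{Appendix: Proof of the Decoupling Lemma}\label{app:dec}
We work in the planted model. We write $\nu$ for the posterior, $\mathcal I$ for mutual information and $\mathcal H$ for entropy. The idea of exchanging parts of two independent samples comes from disagreement arguments \cite{vdB}. Here the two samples need not agree anywhere.

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Let $r\le2\ell^6$ and $N=\lfloor\ell/5\rfloor$. For $i=1,\dots,N$ put $r_i=r+(5i-2)\ell^4$ and
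\[
\mathcal A_i=\{x:\ \big||x|-r_i\big|\le2\ell^4\},\qquad \mathcal S_i=\{x:\ r_i<|x|\le r_i+\ell\}.
\]
The annuli $\mathcal A_i$ divide the remaining sites into layers $\Omega_0,\dots,\Omega_N$. The layer $\Omega_0$ contains $\Lambda_r$, and $\Omega_N$ contains all sites outside $\Lambda_{r+\ell^5}$. Let $\partial_i$ be the set of sites outside $\mathcal A_i$ and within distance $\ell$ of it. Let $Y_i$ consist of the $Y_A$ with $A$ meeting $\mathcal A_i$. In the first two steps we assume only that these observations are those of level $n$, and that no coupling joins two different layers.

\paragraph{One annulus.} Let $\varphi(x)=(1-\ell^{-4}\operatorname{dist}(x,\mathcal S_i))_+$. For $0\le\lambda\le\ell$, let $Y^\lambda$ be an additional observation of the spins with field $\lambda\varphi$. By the I-MMSE relation \cite{GSV}, which is the first identity in \eqref{eq:griffiths},
\[
\frac{d}{d\lambda}\mathcal I(Y^\lambda;\sigma^*_{\partial_i}\,|\,Y_i)=\frac12\sum_x\varphi(x)\Big(\E\big[\E[\sigma^*_x|Y_i,Y^\lambda,\sigma^*_{\partial_i}]^2\big]-\E\big[\E[\sigma^*_x|Y_i,Y^\lambda]^2\big]\Big).
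\]
If $\varphi(x)>0$, then $x+\Lambda_R\subset\mathcal A_i$, and in this box the total field is within $\ell^{-1}$ of $h+\lambda\varphi(x)$. Both terms in the bracket lie between the free and plus magnetizations of the box. By hypothesis the derivative is at most $|\mathcal A_i|\ell^{-6d-2}\le C\ell^{-2}$. Hence
\[
\mathcal I(\sigma^*_{\mathcal S_i};\sigma^*_{\partial_i}\,|\,Y_i)\le\mathcal I(Y^\ell;\sigma^*_{\partial_i}\,|\,Y_i)+\mathcal H(\sigma^*_{\mathcal S_i}|Y^\ell)\le C\ell^{-1}+C|\mathcal S_i|e^{-c\ell}.
\]
Let $\pi_i^\sigma$ be the conditional law of the spins in $\mathcal S_i$ given $Y_i$ and $\sigma_{\partial_i}$. Call $i$ \emph{good} for $\sigma$ if $\pi_i^\sigma$ is within $\frac14$, in total variation, of the conditional law given $Y_i$ alone. By Pinsker's inequality, $i$ is good for $\sigma^*$ with probability $1-O(\ell^{-1})$. These events are independent, since they involve disjoint sets of spins and noises.

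\paragraph{Exchanging layers.} Let $\sigma,\sigma'$ be independent samples from $\nu$. Each has the same joint law with $Y$ as $\sigma^*$. So with probability $1-e^{-cN}$, at least $0.9N$ indices are good for both.

Let $X_i,X_i'$ be the restrictions of $\sigma,\sigma'$ to $\Omega_i$. Given $Y$, the law of $(X_i)$ is proportional to a product of one-layer factors and of the partition functions $Z_i(X_{i-1},X_i)$ of the annuli. No coupling jumps over $\mathcal S_i$, so
\[
Z_i(\xi,\xi')=\sum_{s\in\{\pm1\}^{\mathcal S_i}}Z_i^-(\xi,s)Z_i^+(s,\xi')
\]
with positive $Z_i^\pm$, and $\pi_i^\sigma(s)$ is the normalized summand. By Cauchy--Schwarz,
\begin{equation}\label{eq:cross}
\frac{Z_i(X_{i-1},X_i')\,Z_i(X_{i-1}',X_i)}{Z_i(X_{i-1},X_i)\,Z_i(X_{i-1}',X_i')}\ge\Big(\sum_s\sqrt{\pi_i^\sigma(s)\pi_i^{\sigma'}(s)}\Big)^2 .
\end{equation}
The right side is at least $\frac14$ if $i$ is good for both samples.

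Take independent uniform signs $\epsilon_0,\dots,\epsilon_N$. For each $i$ record the pair $(X_i,X_i')$, in reverse order if $\epsilon_i=-1$. Let $\mathcal F$ be generated by $Y$ and these records. Given $\mathcal F$, the products $\epsilon_{i-1}\epsilon_i$ are independent, and $\epsilon_0$ is uniform and independent of them. The left side of \eqref{eq:cross} is the conditional odds against the realized value of $\epsilon_{i-1}\epsilon_i$. So if $i$ is good for both samples, the realized value has conditional probability at most $0.8$.

Let $p_i$ be the conditional probability of the more likely value. Let $E\in\mathcal F$ be the event that $p_i\ge0.9$ for at least $N/2$ indices. On $E$, with conditional probability at least $\frac12$, at least $N/4$ of these indices take their more likely value. None of those is good for both samples. Hence $E$ has probability at most $2e^{-cN}$. Outside $E$,
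\[
\big|\E[\epsilon_0\epsilon_N|\mathcal F]\big|=\prod_i(2p_i-1)\le0.8^{N/2}.
\]
Reversing $\epsilon_0$ at fixed records turns $(X_0,X_N)$ into $(X_0',X_N)$. So the laws of $(Y,X_0,X_N)$ and $(Y,X_0',X_N)$ are within $e^{-c\ell}$ in total variation. In other words,
\begin{equation}\label{eq:weak}
\E\,\TV\big(\nu_{\Omega_0\cup\Omega_N},\ \nu_{\Omega_0}\otimes\nu_{\Omega_N}\big)\le e^{-c\ell}.
\end{equation}

\paragraph{Averaging over the disorder.} Take $r\le\ell^6$ and a system as in Definition \ref{def:dec}. Let $Y^{\rm in}$ consist of the $Y_A$ with $A$ meeting $\Lambda_{r+\ell^5}$. The other observations are noisy functions of the spins outside this box. Apply \eqref{eq:weak} to the system that has only the observations $Y^{\rm in}$. By data processing, the posterior on $\Lambda_r$ given $Y$ is within $e^{-c\ell}$, in mean, of the posterior given $Y^{\rm in}$.

Next put $r'=r+\ell^5+2\ell$, and let $Y^{\rm out}$ consist of the $Y_A$ with $A\not\subset\Lambda_{r'}$. Apply \eqref{eq:weak} to $Y^{\rm out}$, with $r'$ in place of $r$. The posterior outside $\Lambda_{r+3\ell^5}$ given $Y$ is then within $e^{-c\ell}$, in mean, of the posterior given $Y^{\rm out}$.

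By \eqref{eq:weak} for the whole system, the joint posterior of the two regions is within $3e^{-c\ell}$, in mean, of the product of these two measures. The families $Y^{\rm in}$ and $Y^{\rm out}$ involve disjoint sets of spins and noises, so they are independent. The law of $Y^{\rm in}$ depends only on $n,\mu,h,r$. Sampling $k$ replicas gives Definition \ref{def:dec}, with error $3ke^{-c\ell}\le ke^{-\sqrt\ell}$.
\end{proof}

\end{document}
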